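\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{How Much SNR Mismatch Can One Prior Absorb\\ in Rank-One Matrix Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician observes a rank-one matrix $ss^T$, with $s$ Gaussian, in Gaussian noise, and computes the posterior mean with a wrong signal-to-noise ratio (SNR) $\lambda'$. It is known that a wrong prior can cancel this error, but that prior has to be tuned to the true SNR $\lambda$. We ask for which values of $\lambda$ one fixed prior can reach the minimum mean squared error in the large system limit, allowing every probability measure on $\R^n$ as a prior. An explicit prior does so for all $\lambda\le 4\lambda'$ at once. Above $4\lambda'$ and the spectral threshold, every prior fails at almost every $\lambda$. When $\lambda'$ is itself above the spectral threshold, we compute exactly the least excess error, integrated over $\lambda$, that any prior can achieve. We also characterize the eigenvalue shrinkage rules that are limits of posterior means. The converse results rest on an inequality for the mismatched free energy that holds for all priors.
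\end{abstract}

\section{Introduction}
Recovering a rank-one matrix from a noisy observation is a basic model for principal component analysis and community detection. When the statistician knows the prior and the SNR, the asymptotic minimum mean squared error (MMSE) is given by a scalar formula \cite{DM14,BDM16,LM19}. The proofs depend on the fact that the signal is distributed like a sample from the posterior.

This property is lost in the mismatched setting, which Verd\'u \cite{V10} studied for scalar and vector channels. For the matrix problem, Pourkamali and Macris \cite{PM21} computed the mean squared error (MSE) of a statistician who uses a Gaussian prior with a wrong variance and a wrong SNR. Later work treats spherical priors with structured noise \cite{BHMS22} or a wrong rank \cite{Niu25}. Parisi-type formulas are available for the Ising prior \cite{CCM22} and for compactly supported product priors \cite{GKKZ23}; see also \cite{CI26}. Each of these works evaluates priors from a given rotationally invariant or factorized family.

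One finding of \cite{PM21} is that two errors can cancel: along a curve of wrong variances and wrong SNRs, the MSE equals the MMSE. The statistician cannot use this curve, because it depends on the true SNR, which is what he does not know. This suggests the following question, which to our knowledge has not been considered. \emph{If the assumed SNR $\lambda'$ is fixed, can a single prior cancel the mismatch for a whole range of true SNRs, and how large can that range be?}

Our main contribution is to answer this question with no restriction on the prior. The range extends up to $\lambda=4\lambda'$, about $6$ dB above the assumed value, and we compute the exact cost of going further. The optimal priors are analyzed with spherical integrals \cite{GM05}, as in \cite{PM21}. The difficulty is the converse. No free energy formula is known for a general measure on $\R^n$. Nor can the prior be symmetrized, since we show that priors without rotational invariance can do things that invariant priors cannot. We prove instead that the size of a posterior sample at one SNR bounds the growth of the free energy at lower SNRs.

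Section II sets up the problem, Section III states and discusses the results, and Section IV contains the proofs. We end with some open questions.

\section{Problem Setting}
Let $s\in\R^n$ have i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, and let
\[
 Y=\sqrt{\lambda/n}\,ss^T+Z ,
\]
where $Z$ is symmetric with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The statistician uses an SNR $\lambda'>0$ and a prior $P_n$, which is an \emph{arbitrary} Borel probability measure on $\R^n$. The prior may depend on $n,\sigma,\lambda'$, but not on $\lambda$ or $Y$. We write $\langle\cdot\rangle$ for the average under his posterior, which is proportional to
\[
 \exp\Big(-\tfrac14\big\|Y-\sqrt{\lambda'/n}\,xx^T\big\|_F^2\Big)P_n(dx).
\]
As in \cite{PM21}, $\mathrm{MSE}_n=n^{-2}\,\E\|ss^T-\langle xx^T\rangle\|_F^2$, and $\mathrm{MMSE}_n$ is the same quantity for the true posterior. The \emph{excess error} is
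\[
 \cE_n(\lambda)=\mathrm{MSE}_n-\mathrm{MMSE}_n\ge0 .
\]
We call the priors $(P_n)$ \emph{optimal at $\lambda$} if $\cE_n(\lambda)\to0$.

It is convenient to rescale. Put
\[
 \theta=\sqrt\lambda\,\sigma^2,\qquad \tau=\sqrt{\lambda'}\,\sigma^2,\qquad
 u=\frac{s}{\sigma\sqrt n},\qquad z=\frac{\lambda'^{1/4}x}{\sqrt n},\qquad
 A=\frac{Y}{\sqrt n}=\theta uu^T+W .
\]
The rescaled estimator is $M=\langle zz^T\rangle$. Let $v$ be a unit top eigenvector of $A$, and set
\[
 q=q(\theta)=(1-\theta^{-2})_+,\qquad \gamma(\theta)=\theta+1/\theta .
\]
We use two known facts. First \cite{BN11}, almost surely the spectral measure of $A$ tends to the semicircle law on $[-2,2]$, its smallest and second largest eigenvalues tend to $-2$ and $2$, and its largest eigenvalue tends to $\gamma(\max(\theta,1))$. If $\theta>1$, then also $(u^Tv)^2\to q$. Second \cite{LM19},
\begin{equation}\label{mmse}
 \mathrm{MMSE}_n\to\sigma^4(1-q^2).
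\end{equation}
The diagonal of $Y$ is omitted in \cite{LM19}. It changes the mutual information by $O(1)$ and does not affect \eqref{mmse}.

\section{Main Results}
Below the spectral threshold $\lambda=\sigma^{-4}$ the zero estimator is optimal. We therefore set $\lambda_*=\max(4\lambda',\sigma^{-4})$.

\begin{theorem}\label{window}
Fix $\sigma,\lambda'>0$.
\begin{enumerate}
\item[(i)] There are rotationally invariant priors that are optimal at every $\lambda\le\lambda_*$.
\item[(ii)] For any priors, the set of $\lambda>\lambda_*$ at which they are optimal has Lebesgue measure zero.
\item[(iii)] For rotationally invariant priors, this set has at most one point.
\item[(iv)] There are priors for which this set is infinite.
\end{enumerate}
\end{theorem}

Thus a single prior repairs every overestimate of the SNR, and every underestimate by a factor of at most four. For comparison, the formula of \cite{PM21} shows that a fixed Gaussian prior is optimal at no more than two values of $\lambda>\sigma^{-4}$. Parts (iii) and (iv) show that invariant priors cannot imitate general ones.

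\begin{remark}
For $\tau>1/2$ the prior in (i) is as follows. The direction of $x$ is uniform, and $\rho=\sqrt{\lambda'}\|x\|^2/n$ has a density on $[1,\tau+\frac1{4\tau}]$ proportional to
\[
 \exp\Big\{\frac n2\Big[\frac{\rho^2}{2}+\ln\rho-\int_1^\rho
 \gamma\Big(\frac{2\tau}{1+\sqrt{1+4\tau(\tau-r)}}\Big)dr\Big]\Big\}.
\]
The theorem concerns what a prior can do when the assumed channel is fixed. A statistician who re-estimates $\lambda$ from the top eigenvalue is outside its scope.
\end{remark}

\subsection{The Integrated Excess Error}
For matched SNR, the integral of the excess error over $\lambda$ is a multiple of a relative entropy \cite{V10,PM21}. For fixed $\lambda'$ we can find the exact minimum of this integral over all priors. Let $h(t)=t^{-1}-t^{-2}$, which increases up to $t=2$ and then decreases. For $T>2$, define $t_0\in(1,2)$ by
\begin{equation}\label{t0}
 \int_{t_0}^T\big(h(t)-h(t_0)\big)\,t\,dt=0 .
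\end{equation}
The left side is strictly decreasing in $t_0\in[1,2]$, positive at $1$ and negative at $2$, so $t_0$ is well defined.

\begin{theorem}\label{sumrule}
If $\lambda'\sigma^4\ge1$ and $T>2$, then
\begin{equation}\label{value}
 \lim_{n\to\infty}\ \inf_{P_n}\int_0^{T^2\lambda'}\cE_n(\lambda)\,d\lambda
 =\frac{2}{\lambda'\sigma^4}\int_{t_0}^T\big(h(t)-h(t_0)\big)^2\,t\,dt ,
\end{equation}
where the infimum is over all probability measures on $\R^n$. Rotationally invariant priors attain the limit.
\end{theorem}

So the advantage of non-invariant priors in Theorem~\ref{window}(iv) disappears after integration. The prior we construct is optimal up to $\lambda=t_0^2\lambda'$ and gives up the rest of the window. Multiplied by $\lambda'\sigma^4$, the value \eqref{value} behaves like $\frac{9}{5120}(T-2)^5$ as $T\downarrow2$, and equals $2\ln T+O(1)$ as $T\to\infty$.

\subsection{Which Spectral Estimators Are Posterior Means?}
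We say that the priors \emph{realize $c$ at $\theta$} if $\E\|M-c\,vv^T\|_F^2\to0$. Estimators of the form $c\,vv^T$, with $c$ a function of the top eigenvalue, are the usual shrinkage rules; see for example \cite{DF22}. In Gaussian noise a posterior mean is the gradient of a convex function \cite{B71}, which suggests that $c$ should be nondecreasing. The actual condition is stronger.

\begin{theorem}\label{shrink}
Let $J\subset(1,\infty)$ be a compact interval and let $c:J\to(0,\infty)$ be continuous. There are priors that realize $c(\theta)$ at every $\theta\in J$ if and only if $c(\theta)+1/\theta$ is nondecreasing on $J$. In that case they can be taken rotationally invariant.
\end{theorem}

Optimality at $\theta$ is equivalent to realizing $\tau q(\theta)$; see \eqref{excess} below. The relevant function is therefore
\begin{equation}\label{pstar}
 p_*(\theta)=\tau q(\theta)+\frac1\theta=\tau+\frac{h(\theta/\tau)}{\tau},\qquad
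 p_*'(\theta)=\frac{2\tau-\theta}{\theta^3}\qquad(\theta\ge1).
\end{equation}
It stops increasing at $\theta=2\tau$, that is, at $\lambda=4\lambda'$. The value \eqref{value} is the error of the weighted isotonic regression of $p_*$.

\begin{remark}
Theorem~\ref{shrink} has two further consequences.
\begin{itemize}
\item The best rank-one approximation of $A$ has $c=\gamma(\theta)$. It is a limit of posterior means on a nondegenerate interval $J$ exactly when $J\subset[\sqrt2,\infty)$.
\item Suppose that $\lambda$ is fixed and that the prior may not depend on $\sigma$. Then optimality requires $c=\sqrt{\lambda'/\lambda}\,(\theta-1/\theta)$, and the condition reads $\theta^2\ge\sqrt{\lambda/\lambda'}-1$. Every compact range of variances above the threshold can therefore be served by one prior if and only if, again, $\lambda\le4\lambda'$.
\end{itemize}
\end{remark}

\section{Analysis}
\subsection{Mismatched Free Energy and MSE}
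In the variable $z$ the posterior is proportional to $e^{\frac n2z^TAz}\mu_n(dz)$, where $\mu_n$ is the image of $P_n$ multiplied by $e^{-n\|z\|^4/4}$. Up to a constant factor, every nonzero finite measure with compact support arises in this way. For fixed $n$, the quartic factor makes all posterior moments grow at most polynomially in $\|A\|$. This justifies the differentiations and integrations by parts below. Define
\[
 \Phi_n=\frac2n\ln\int e^{\frac n2z^TAz}\mu_n(dz),\qquad F_n(\theta)=\E\,\Phi_n,\qquad
 m_n(\theta)=\E\,u^TMu,\qquad Q_n(\theta)=\E\|M\|_F^2 .
\]
The function $F_n$ is $-2$ times the mismatched free energy of \cite{PM21}. It is convex in $\theta$ with $F_n'=m_n$, so $m_n$ is nonnegative and nondecreasing.

By the facts in Section II, $\E\|uu^T-qvv^T\|_F^2\to1-q^2$. By \eqref{mmse} and Pythagoras' theorem,
\[
 \eta_n^2:=\E\big\|\E[uu^T|A]-qvv^T\big\|_F^2\to0 .
\]
Hence, for every matrix $H$ that is a function of $A$,
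\begin{equation}\label{swap}
 \big|\E\,u^THu-q\,\E\,v^THv\big|\le\eta_n\big(\E\|H\|_F^2\big)^{1/2}.
\end{equation}
In particular $m_n\le(q+\eta_n)\sqrt{Q_n}$. We also have
\begin{equation}\label{excess}
 \lambda'\cE_n=\E\big\|M-\tau\,\E[uu^T|A]\big\|_F^2=Q_n-2\tau m_n+\tau^2q^2+o(1).
\end{equation}
So the priors are optimal exactly when they realize $\tau q$, and $Q_n$ is bounded whenever $\cE_n$ is. If the priors realize $c$, then $m_n\to qc$ and $Q_n\to c^2$.

For a Borel set $B\subset\R^n$ write
\[
 M_B=\langle zz^T\one_B\rangle,\qquad w_n(B)=\E\,u^TM_Bu ,
\]
and let $\Phi_n^B,F_n^B$ be defined with $\mu_n$ restricted to $B$. Note that $0\preceq M_B\preceq M$ and $F_n^B\le F_n$. The next lemma is standard Gaussian integration by parts, applied to the signal as well as to the noise.

\begin{lemma}\label{stein}
For every prior, every $\theta>0$ and every $B$,
\begin{align}
 \E\Big\langle\Big(\|z\|^2-\frac1\theta\Big)(u^Tz)^2\one_B\Big\rangle
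 &=\E\,u^TM_BMu-\frac{\E\Tr M_B}{n\theta},\label{ward}\\
 \E\langle\|z\|^4\rangle&\le2Q_n+\E\|W\|^2 .\label{fourth}
\end{align}
\end{lemma}
\begin{proof}
We have $u\sim\mathcal N(0,I/n)$, and the derivative of $\frac n2z^TAz$ in $u_i$ is $n\theta(u^Tz)z_i$. Therefore
\[
 w_n(B)=\sum_i\E\,u_i\langle z_i(u^Tz)\one_B\rangle
 =\frac{\E\Tr M_B}{n}+\theta\,\E\langle\|z\|^2(u^Tz)^2\one_B\rangle-\theta\,\E\,u^TM_BMu ,
\]
which is \eqref{ward}. The covariance of $z^TWz$ and $z'^TWz'$ is $\frac2n(z^Tz')^2$, so $\E\langle z^TWz\rangle=\E\langle\|z\|^4\rangle-Q_n$. Now use $z^TWz\le\frac12\|W\|^2+\frac12\|z\|^4$.
\end{proof}

The next two statements also hold along any subsequence of values of $n$.

\begin{lemma}\label{restrict}
Fix $\theta$ and suppose that $Q_n(\theta)$ is bounded.
\begin{enumerate}
\item[(a)] There is $C$ such that $\limsup_n w_n(\{\|z\|^2>K\})\le C/K$ for all $K>0$.
\item[(b)] If $B\subset\{\|z\|^2\le K\}$ and $\liminf_n w_n(B)>0$, then $F_n(\theta)-F_n^B(\theta)\to0$.
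\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{swap}, the quantity in (a) is at most $\E\langle\|z\|^4\rangle/K+\eta_n\sqrt{Q_n}$, and \eqref{fourth} applies.

For (b), Cauchy--Schwarz gives $w_n(B)\le K(3\,\E\langle\one_B\rangle)^{1/2}$. So $\E\langle\one_B\rangle$ is bounded away from zero. With probability bounded away from zero, therefore,
\[
 \Phi_n-\Phi_n^B=-\tfrac2n\ln\langle\one_B\rangle=O(1/n).
\]
As a function of the underlying standard Gaussian variables, $\Phi_n$ has a gradient of norm at most $n^{-1/2}(\sqrt2+2\theta\|u\|)\|M\|_F$. The Gaussian inequality $\E|f-\E f|\le\frac\pi2\E\|\nabla f\|$ \cite{P86} gives $\E|\Phi_n-F_n|\to0$. The same holds for $\Phi_n^B$, because the restricted estimator has Frobenius norm at most $K$. The claim follows.
\end{proof}

\subsection{An Inequality for Arbitrary Priors}
\begin{proposition}\label{key}
Take any priors and any $\theta>1$. Suppose that $m_n(\theta)\to m>0$ and $Q_n(\theta)\to Q<\infty$, and put
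\[
 r=\frac1\theta+\frac{q(\theta)\,Q}{m}.
\]
Then, for every $\theta_0\in[1,\theta)$,
\begin{equation}\label{keyineq}
 \limsup_n\int_{\theta_0}^\theta m_n(y)\,dy\le\int_{\theta_0}^\theta q(y)\Big(r-\frac1y\Big)_+dy .
\end{equation}
\end{proposition}
\begin{proof}
Fix $\rho>r$ and let $B=\{\|z\|^2\le\rho\}$.

\emph{Step 1: at $\theta$, the ball $B$ carries the free energy.}
Suppose that $w_n(B)\to0$ along a subsequence, and let $B'=\{\rho<\|z\|^2\le K\}$. By Lemma~\ref{restrict}(a), $w_n(B')\ge m-C/K-o(1)$ along it. By \eqref{ward} and \eqref{swap},
\[
 (\rho-1/\theta)\,w_n(B')\le\E\,u^TM_{B'}Mu
 \le q\,\E\,v^TM_{B'}Mv+K\eta_n\sqrt{Q_n}\le qQ_n+o(1),
\]
where the last step uses $\|M_{B'}\|\le\|M\|\le\|M\|_F$. Letting $n\to\infty$ and then $K\to\infty$ gives $\rho\le r$, a contradiction. So Lemma~\ref{restrict}(b) applies, and $F_n(\theta)=F_n^B(\theta)+o(1)$.

\emph{Step 2: the free energy of the ball grows slowly.}
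Consider the prior restricted to $B$, at a signal strength $y>1$. Let $\tilde M$ be its estimator, and let $\tilde m_n=(F_n^B)'(y)\in[0,\rho]$. Apply \eqref{ward} to this prior and the whole space, and then use \eqref{swap} twice:
\[
 (\rho-1/y)\,\tilde m_n\ge\E\,u^T\tilde M^2u-o(1)
 \ge q(y)\,\big(\E\,v^T\tilde Mv\big)^2-o(1)=\frac{\tilde m_n^2}{q(y)}-o(1).
\]
Hence $\limsup_n\tilde m_n\le q(y)(\rho-1/y)_+$.

Since $F_n(\theta_0)\ge F_n^B(\theta_0)$, Step 1 gives
\[
 F_n(\theta)-F_n(\theta_0)\le F_n^B(\theta)-F_n^B(\theta_0)+o(1).
\]
Integrate the bound of Step 2, using the reverse Fatou lemma, and let $\rho\downarrow r$.
\end{proof}

If the priors realize $c>0$ at $\theta$, then $r=c+1/\theta$. This gives two of the converses.

\begin{proof}[Proof of necessity in Theorem~\ref{shrink}]
Let $p(y)=c(y)+1/y$. If $p$ is not nondecreasing, continuity gives $\theta_0<\theta$ in $J$ with $p>p(\theta)$ on $[\theta_0,\theta)$. On this interval,
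\[
 m_n(y)\to q(y)c(y)>q(y)\big(p(\theta)-1/y\big)_+ .
\]
By Fatou's lemma this contradicts \eqref{keyineq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{window}(ii)]
Let $S$ be the Borel set of $\theta>\max(1,2\tau)$ at which the priors are optimal, and suppose that it has positive measure. By Helly's theorem, along a subsequence $m_n$ converges pointwise to a nondecreasing function $m$ with values in $[0,\infty]$. On $S$ we have $m=\tau q^2$, so $m$ is finite below $\sup S$.

Monotone functions are differentiable almost everywhere. We can therefore choose a non-isolated point $\theta<\sup S$ of $S$ at which $m$ is differentiable. The function $p(y)=m(y)/q(y)+1/y$ equals $p_*$ on $S$, so $p'(\theta)=p_*'(\theta)<0$. For $y<\theta$ close to $\theta$ it follows that
\[
 m(y)>q(y)\big(p_*(\theta)-1/y\big)>0 .
\]
This contradicts \eqref{keyineq} with $r=p_*(\theta)$.
\end{proof}

\subsection{Spherical Integrals}
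Let $j_n(\rho)=\frac2n\ln\int e^{\frac n2\rho\,\omega^TA\omega}d\omega$, where $d\omega$ is the uniform law on the unit sphere. For $\theta\ge1$ put $U(\theta)=\ln\theta+\frac1{2\theta^2}$. We need the following case of the rank-one asymptotics of \cite{GM05}.

\begin{theorem}[Guionnet and Ma\"ida \cite{GM05}]\label{gm}
Consider deterministic symmetric matrices whose spectral measure tends to the semicircle law, whose smallest eigenvalue tends to $-2$, and whose largest eigenvalue tends to $\gamma(\theta)$, with $\theta\ge1$. Then
\[
 j_n(\rho)\to j(\rho,\theta)=
 \begin{cases}
 \rho^2/2,&0\le\rho\le1/\theta,\\
 \rho\gamma(\theta)-1-\ln\rho-U(\theta),&\rho\ge1/\theta .
 \end{cases}
\]
\end{theorem}

The convergence is locally uniform in $\rho$, because $j_n$ is $\|A\|$-Lipschitz. The second expression is an upper bound on $j$ for all $\rho>0$. Indeed, its difference with $\rho^2/2$ decreases on $(0,1/\theta]$ and vanishes at $1/\theta$. Note also that $\gamma'=q$ and $U'=q/\theta$.

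We pass from the free energy to the estimator by convexity, so no assumption of uniform convergence of the MSE is needed.

\begin{lemma}\label{design}
Let $p:[1,\infty)\to(0,\infty)$ be continuous, nondecreasing and eventually constant. There are rotationally invariant priors, with $\|z\|^2\le\max p$, that realize $p(\theta)-1/\theta$ at every $\theta>1$ where this number is positive. If $p(1)=1$, they also realize $0$ at every $\theta\le1$.
\end{lemma}
\begin{proof}
Let $g$ be a convex $C^1$ function on $[2,\infty)$ with $g'(\gamma(\theta))=p(\theta)$. Let $I$ be the range of $p$, and let $\nu$ be the uniform law on $I$ (a point mass if $p$ is constant). The function $g^*(\rho)=\sup_{\xi\ge2}[\rho\xi-g(\xi)]$ is continuous on $I$. Take $\mu_n$ rotationally invariant, with $\rho=\|z\|^2$ distributed according to the measure
\[
 e^{\frac n2[1+\ln\rho-g^*(\rho)]}\,\nu(d\rho).
\]
For matrices as in Theorem~\ref{gm}, Laplace's method gives
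\[
 \Phi_n\to\max_{\rho\in I}\big[j(\rho,\theta)+1+\ln\rho-g^*(\rho)\big]\le g(\gamma(\theta))-U(\theta).
\]
If $p(\theta)\ge1/\theta$, the choice $\rho=p(\theta)$ gives equality. As a function of $\gamma(\theta)$, the right side has derivative $p(\theta)-1/\theta$.

By invariance, $\Phi_n$ is a symmetric convex function of the eigenvalues of $A$, and $M$ is diagonal in the eigenbasis of $A$. The diagonal entries $M_1\ge M_2\ge\dots\ge0$ are the partial derivatives of this function. Now fix a realization with the spectral limits of Section II.

Let $\theta>1$ and $p(\theta)>1/\theta$. Moving the top eigenvalue by $\pm\epsilon$, using convexity, and letting $\epsilon\downarrow0$ gives $M_1\to p(\theta)-1/\theta$. Raising the second eigenvalue by a small $\epsilon$ does not change the limit of $\Phi_n$, so $M_2\to0$. If $\theta\le1$ and $p(1)=1$, raising the top eigenvalue gives $\limsup M_1\le p(1)-1=0$. In both cases $\sum_{i\ge2}M_i^2\le M_2\max p\to0$, and bounded convergence completes the proof.
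\end{proof}

For sufficiency in Theorem~\ref{shrink}, take $p=c+1/\theta$ on $J$ and extend it by constants. For Theorem~\ref{window}(i) with $2\tau>1$, take $p(\theta)=p_*(\min(\theta,2\tau))$. If $2\tau\le1$, the point mass at $0$ suffices.

\begin{proof}[Proof of Theorem~\ref{window}(iii)]
Suppose that invariant priors are optimal at $\theta_0$ and $\theta_1$, where $\max(1,2\tau)<\theta_0<\theta_1$. Put $c=\tau q(\theta_0)$, and choose $\rho$ with
\[
 \max\big(p_*(\theta_1),1/\theta_0\big)<\rho<p_*(\theta_0)=c+1/\theta_0 .
\]
Work at $\theta_0$ with $B=\{\|z\|^2\le\rho\}$. Since $(M-cI)v\to0$ in $L^2$, \eqref{swap} gives $\E\,u^TM_BMu=c\,w_n(B)+o(1)$. Then \eqref{ward} gives $(\rho-1/\theta_0)w_n(B)\ge c\,w_n(B)-o(1)$, so $w_n(B)\to0$.

By Lemma~\ref{restrict}, for large $K$ the shell $B'=\{\rho<\|z\|^2\le K\}$ satisfies $F_n(\theta_0)=F_n^{B'}(\theta_0)+o(1)$. The measure restricted to $B'$ is a mixture of uniform laws on spheres, and $\E\sup_{r\le K}|j_n(r)-j(r,\theta)|\to0$ at $\theta=\theta_0,\theta_1$. Hence
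\[
 \liminf_n\big[F_n(\theta_1)-F_n(\theta_0)\big]\ge\min_{\rho\le r\le K}\big[j(r,\theta_1)-j(r,\theta_0)\big]
 =\int_{\theta_0}^{\theta_1}q(y)\Big(\rho-\frac1y\Big)dy .
\]
This contradicts \eqref{keyineq} at $\theta_1$, where $r=p_*(\theta_1)$.
\end{proof}

\subsection{Computing the Integrated Excess Error}
We prove Theorem~\ref{sumrule}. Put $\theta_-=\tau t_0$, $\theta_+=\tau T$ and $\bar p=p_*(\theta_-)$. The hypothesis gives $\theta_->\tau\ge1$. Since $d\lambda/\lambda'=2\theta\,d\theta/\tau^2$, the right side of \eqref{value} equals
\[
 \frac2{\tau^2}\int_{\theta_-}^{\theta_+}(p_*-\bar p)^2\,\theta\,d\theta .
\]
Apply Lemma~\ref{design} to $p(\theta)=p_*(\min(\theta,\theta_-))$. By \eqref{excess} and bounded convergence, these priors attain this value. It remains to prove the lower bound.

\emph{Step 1: passing to the limit.}
Take any priors, and a subsequence along which the integral in \eqref{value} has a finite limit. By Helly's theorem we may assume that $m_n\to m$ pointwise, with $m$ nondecreasing. Let $e(\theta)=\liminf_n\lambda'\cE_n$. By Fatou's lemma $e$ is integrable on $[\theta_-,\theta_+]$, and it suffices to show
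\begin{equation}\label{goal}
 \int_{\theta_-}^{\theta_+}e\,\theta\,d\theta\ge\int_{\theta_-}^{\theta_+}(p_*-\bar p)^2\,\theta\,d\theta .
\end{equation}
Put $a=m/q$ and $p=a+1/\theta$. If $e(\theta)<\infty$, choose a further subsequence along which $\lambda'\cE_n\to e(\theta)$ and $Q_n(\theta)\to Q<\infty$. Then $D:=Q-a^2\ge0$ by \eqref{swap}, and \eqref{excess} gives
\begin{equation}\label{split}
 e=(p-p_*)^2+D .
\end{equation}
In particular $p$ is square integrable on $[\theta_-,\theta_+]$. If also $a(\theta)>0$, Proposition~\ref{key} and Fatou's lemma give
\begin{equation}\label{constraint}
 \int_{\theta_0}^\theta m(y)\,dy\le\int_{\theta_0}^\theta q(y)\Big(r-\frac1y\Big)_+dy
 \quad\text{for all }\theta_0\in[\theta_-,\theta),\qquad r=p(\theta)+\frac{D(\theta)}{a(\theta)} .
\end{equation}

\emph{Step 2: a decrease of $p$ has a cost.}
Fix $\theta\in(\theta_-,\theta_+)$ with $e(\theta)<\infty$. For a function $f(y)$ define the weighted average
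\[
 [f]_\theta=\frac{2}{(\theta-\theta_-)^2}\int_{\theta_-}^\theta(y-\theta_-)f(y)\,dy .
\]
With $a$, $p$ and $D$ evaluated at $\theta$ outside the brackets, set
\[
 \Delta=[p]_\theta-p,\qquad b=\frac1{\theta_-}-\frac1\theta,\qquad d=(b-a)_+=\Big(\frac1{\theta_-}-p\Big)_+ .
\]
We claim that
\begin{equation}\label{point}
 \tfrac b2\,\Delta\le D+d^2 .
\end{equation}
The function
\[
 \alpha(y)=\frac{y-\theta_-}{q(y)}=\frac{y-\theta_-}{y-1}\cdot\frac{y^2}{y+1}
\]
increases from $\alpha(\theta_-)=0$. So $(y-\theta_-)a(y)=\alpha(y)m(y)$ is nondecreasing. This gives $[a]_\theta\le2a$, and hence
\begin{equation}\label{b1}
 \Delta\le a+b .
\end{equation}
If $a>0$, integrating \eqref{constraint} against $d\alpha(\theta_0)$ gives $[a]_\theta\le[(r-1/y)_+]_\theta$. Since $r\ge p(\theta)$,
\[
 [p]_\theta\le[\max(r,1/y)]_\theta\le r+\big[(1/y-p(\theta))_+\big]_\theta .
\]
The last integrand is at most $d$, and it vanishes unless $1/\theta_--1/y<d$. By concavity, $1/\theta_--1/y\ge b\,(y-\theta_-)/(\theta-\theta_-)$. So that set has weight at most $(d/b)^2\le d/b$, and
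\begin{equation}\label{b2}
 a\Delta\le D+a\,d^2/b .
\end{equation}
This also holds when $a=0$. For $a\ge b/2$, \eqref{b2} gives \eqref{point} directly. For $\xi=a/b<1/2$, \eqref{b1} and \eqref{b2} give
\[
 \tfrac b2\Delta=a\Delta+\big(\tfrac b2-a\big)\Delta
 \le D+b^2\big[\xi(1-\xi)^2+(\tfrac12-\xi)(1+\xi)\big]\le D+b^2(1-\xi)^2 .
\]
The last inequality holds because
\[
 (1-\xi)^3-(\tfrac12-\xi)(1+\xi)=\tfrac12-\tfrac52\xi+4\xi^2-\xi^3\ge\tfrac12(1-5\xi+7\xi^2)>0 .
\]
This proves \eqref{point}.

\emph{Step 3: integration.}
Let $G(\theta)=\int_{\theta_-}^\theta(p_*(y)-\bar p)\,y\,dy$. By \eqref{t0}, $G(\theta_+)=0$. By \eqref{pstar},
\[
 G'(\theta)=\frac{\theta-\theta_-}{\theta_-}\Big(\frac\tau\theta+\frac\tau{\theta_-}-1\Big).
\]
Define
\[
 \kappa(\theta)=\frac{2G(\theta)}{\theta-\theta_-}-G'(\theta)=\tau\,\theta\,b\,\Big[\frac1y-\frac1\theta\Big]_\theta .
\]
Using $(y-\theta_-)/y\le(\theta-\theta_-)/\theta$ inside the average, we get
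\[
 0\le\Big[\frac1y-\frac1\theta\Big]_\theta\le\frac{\theta-\theta_-}{\theta^2}\le\frac1{4\theta_-}\le\frac1{4\tau}.
\]
Thus $0\le2\kappa\le\theta b/2$. Moreover $\kappa/(\theta-\theta_-)^2$ is the derivative of $-G/(\theta-\theta_-)^2$. With all integrals over $[\theta_-,\theta_+]$, Fubini's theorem gives $\int\kappa\,[p]_\theta=\int 2Gp/(\theta-\theta_-)$. Hence $\int\kappa\Delta=\int G'p=\int G'\,(p-\bar p)$. Finally $d\le|p-\bar p|$, because $\bar p\ge1/\theta_-$. So \eqref{point} yields
\[
 2\int(p_*-\bar p)(p-\bar p)\,\theta\,d\theta=2\int\kappa\Delta\,d\theta\le\int\big[D+(p-\bar p)^2\big]\,\theta\,d\theta .
\]
By \eqref{split}, $e=(p_*-\bar p)^2+D+(p-\bar p)^2-2(p_*-\bar p)(p-\bar p)$. This proves \eqref{goal} and Theorem~\ref{sumrule}. \hfill$\square$

\subsection{Priors Built from Random Codebooks}
We prove Theorem~\ref{window}(iv). The idea is to replace a sphere by a random subset that is just large enough to imitate it at one SNR. This uses the soft-covering argument of \cite{HV93}, in the form given in \cite{CD18}. At much larger SNRs the subset has no point close enough to the signal, as in the frozen phase of the random energy model \cite{D81}.

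Let $\theta>\max(1,2\tau,\frac1{2\tau})$. Put $\rho=p_*(\theta)\in(\tau,\tau+1)$ and $R_0=\ln\rho+U(\theta)>0$. Then
\[
 \rho(1-e^{-R_0})=\rho-\frac1\theta e^{-1/(2\theta^2)}\le\tau-\frac\tau{\theta^2}+\frac1{2\theta^3}<\tau .
\]
Choose $R>R_0$ such that $\beta_\theta:=\rho(1-e^{-R})<\tau$. Let $\mu^\theta$ be the empirical law of $N=\lceil e^{nR/2}\rceil$ independent uniform points $z_i$ on the sphere $\|z\|^2=\rho$. With $\mu_n=\mu^\theta$, the following hold in probability over the points and the data:
\begin{enumerate}
\item[(a)] at signal strength $\theta$, we have $\Phi_n\to j(\rho,\theta)$ and $\|M-\tau qvv^T\|_F\to0$;
\item[(b)] at any signal strength $y$, we have $-2\rho-o(1)\le\Phi_n\le2\rho+\beta_\theta\,y+o(1)$.
\end{enumerate}

For (b), a uniform unit vector $\omega$ satisfies $\Pr(\omega_1^2\ge\xi)\le(1-\xi)^{(n-1)/2}$. A union bound gives $\max_i(u^Tz_i)^2\le\beta_\theta+o(1)$, and $\|W\|\to2$.

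For (a), let $\pi(z)=e^{\frac n2(z^TAz-j_n(\rho))}$ be the posterior density for the uniform prior on this sphere. By Theorem~\ref{gm} and Chernoff's bound, under $\pi$ the quantity $z^TAz$ tends in probability to $\rho\,\partial_\rho j=\rho\gamma(\theta)-1$. Thus $\frac2n\ln\pi(z)\to R_0$ under $\pi$. Truncate $\pi$ at $L=e^{n(R+R_0)/4}$ and bound the variance of the truncated part. For $\phi(z)=1$ or $\phi(z)=zz^T$, conditionally on $A$, this gives
\[
 \E\Big\|\frac1N\sum_i\pi(z_i)\phi(z_i)-\int\pi\phi\Big\|_F
 \le\sup\|\phi\|_F\Big(2\int\pi\,\one_{\{\pi>L\}}+\sqrt{L/N}\Big)\to0 .
\]
So the random subset and the sphere have asymptotically the same free energy and estimator. By Lemma~\ref{design} with constant $p$, the sphere realizes $\rho-1/\theta=\tau q$. This proves (a).

We now choose $\theta_1<\theta_2<\dots$ inductively and use the measures $\sum_{i\le k}e^{-n\ell_i/2}\mu^{\theta_i}$. Start with any admissible $\theta_1$ and $\ell_1=0$. Given the first $k$ terms, set
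\[
 \ell_{k+1}=4(\tau+1)+\tau\theta_k+1 .
\]
By (b), whatever $\theta_{k+1}$ is, the new term has exponentially small posterior weight at $\theta_1,\dots,\theta_k$. At $\theta_{k+1}$, the old terms have free energy at most $2(\tau+1)+\theta_{k+1}\max_{i\le k}\beta_{\theta_i}+o(1)$. By (a), the new term has free energy at least $\tau\theta_{k+1}-\ln\theta_{k+1}-\ell_{k+1}-C-o(1)$, where $C$ depends only on $\tau$. Since every $\beta_{\theta_i}<\tau$, the new term dominates if $\theta_{k+1}$ is large enough.

The estimators are uniformly bounded. So for each fixed $k$, the sum of the excess errors at $\theta_1,\dots,\theta_k$, averaged over the random points, tends to zero. Let $k=k_n$ grow slowly enough that this remains true. For each $n$, fix points for which the sum is at most its average. The resulting deterministic priors are optimal at every $\theta_i$. \hfill$\square$

\section{Conclusion}
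The cancellation between a wrong prior and a wrong SNR found in \cite{PM21} can be arranged without knowing the true SNR, provided that $\lambda\le4\lambda'$. No prior extends this range above the spectral threshold, except on a null set, and Theorem~\ref{sumrule} gives the least total cost of a wider range. Proposition~\ref{key} makes no structural assumption on the prior, so it may also be useful for priors learned from data. Several questions remain open:
\begin{itemize}
\item Which null sets of SNRs above $\lambda_*$ can be served by one prior?
\item What is the value in Theorem~\ref{sumrule} when $\lambda'\sigma^4<1$, and what is the smallest worst-case excess error over a range of SNRs?
\item What replaces the factor four for rectangular matrices, structured noise or higher rank?
\end{itemize}

\end{document}
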